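# Offline Multi-Objective Bandits with Unlogged Preferences: The Minimax Price of Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-aware policy is trained once on logged data and then serves whichever trade-off each user requests. Guarantees for tabular and kernel models suggest that this flexibility is cheap. We show that with general function approximation it can be exponentially expensive, and we determine its price. We study contextual bandits with $K$ actions, $m$ objectives, i.i.d. logs and a realizable class of $N$ reward functions. Preferences are not logged and may depend on the context in an unknown way. The logs cover the optimal policy with concentrability $\kappa\ge2$. For the Tchebycheff loss of the chosen action with a known reference point, fixed $m\ge2$, small $\varepsilon$ and sufficiently large $N$, the minimax sample complexity is, up to logarithmic factors,

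$$\frac{\kappa\log N}{\varepsilon^2}\cdot\min\left\{K,\ \kappa^{\frac1{m-1}}\varepsilon^{2-m},\ \varepsilon^{1-m}\right\}.$$

The first factor is the single-objective rate. With many actions and fixed $\kappa$, the accuracy exponent therefore rises from $2$ to $m$. For one-hidden-layer ReLU networks with exponentially many actions, we prove a lower bound of $e^{\Omega(m)}$, even with linear scalarization, noiseless rewards and an optimal logging policy. In contrast, $O(\varepsilon^{-2}\log N)$ context–preference pairs, with no actions or rewards attached, restore the single-objective rate.

## 1 Introduction

Offline learning with a scalar reward has a simple statistical theory. Suppose the mean reward lies in a known class of $N$ functions, and the logs contain the optimal action with probability at least $1/\kappa$. Then pessimism finds an $\varepsilon$-optimal policy from about $\kappa\varepsilon^{-2}\log N$ samples, and this is optimal (Rashidinejad et al. 2021; Xie et al. 2021; Nguyen-Tang and Arora 2025). The bound depends neither on the number of actions nor on any further structure of the class.

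With several objectives, the right action also depends on a preference, which is often revealed only at deployment. A hospital may record treatments and outcomes without recording how each patient weighed efficacy against side effects. Cheng et al. (2026) proposed OffMOB for learning before the preference is known. It fits the objectives first and then answers any preference with one model. They argue that this task is much harder than learning one trade-off, yet their bound has the usual $n^{-1/2}$ rate. That bound uses two strong conditions: the network behaves like a kernel, and the logs cover the optimal action of every preference, including preferences that nobody holds.

We remove both conditions and ask two questions. (i) *How much data does a preference-aware policy need when the logs cover only what its users want?* (ii) *If it needs more than a scalar policy, what information closes the gap?* Our contributions are as follows.

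- We determine the minimax sample complexity for Tchebycheff preferences that are unlogged and context-dependent. For fixed $m$, it is sharp up to logarithms in the accuracy, coverage, number of actions and size of the finite class (Theorem 1). With many actions and $2\le\kappa\le\varepsilon^{1-m}$, it is $\kappa^{m/(m-1)}\varepsilon^{-m}\log N$.
- We give an algorithm that attains this rate without knowing the logging policy. Its main ingredient is a geometric lemma that limits how many selected actions can be nearly tied with covered actions.
- We prove that ReLU networks with $m+1$ hidden units and exponentially many actions can require $e^{\Omega(m)}$ noiseless expert demonstrations (Theorem 2).
- We show that a small unlabeled sample of preferences removes the price, and so does coverage of the entire Pareto front (Theorem 3).

## 2 Problem Setting

### 2.1 Offline Bandits with Unlogged Preferences

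There is a finite context set $\mathcal X$ of arbitrary size, an action set $[K]$, and $m\ge2$ objectives. The log consists of i.i.d. triples $(x_t,a_t,r_t)$, where $x_t\sim\rho$, $a_t\sim\mu(\cdot|x_t)$, and $r_t\in[0,1]^m$ has conditional mean $h(x_t,a_t)$. Both $\rho$ and $\mu$ are unknown. We work with costs measured from the reference point $\mathbf 1$:

$$y_t=\mathbf 1-r_t,\qquad f^*=\mathbf 1-h .$$

At deployment, a user is a pair $(x,\lambda)\sim\nu$, where $\lambda$ lies in the simplex $\Delta^{m-1}$. The law $\nu$ has context marginal $\rho$ and is otherwise unknown. From the log alone, the learner outputs a preference-aware policy $\pi(\cdot|x,\lambda)$.

### 2.2 Performance Evaluation

The Tchebycheff loss of a cost vector is $l_\lambda(y)=\max_i\lambda_iy_i$.

**Definition 1 (Sub-optimality).**

$$\mathrm{SubOpt}(\pi)=\mathbb E_{(x,\lambda)\sim\nu,\ b\sim\pi(\cdot|x,\lambda)}\Big[l_\lambda(f^*(x,b))-\min_a l_\lambda(f^*(x,a))\Big].$$

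Cheng et al. (2026) take $\lambda$ uniform and independent of $x$, whereas we allow users in different contexts to want different things. We scalarize the mean cost of the chosen action, as their decision rule does. Their metric scalarizes after averaging over the policy's randomization. The two losses agree on deterministic policies.

### 2.3 Reward Function Approximation

The learner knows a class $\mathcal F$ of at most $N$ functions $\mathcal X\times[K]\to[0,1]^m$, where $N\ge2$. Throughout, we assume realizability: $f^*\in\mathcal F$. We write $\mathbb E_\mu$ for expectation over a logged pair $(x,a)$. Vector inequalities are coordinatewise, and $c_m,C_m>0$ depend only on $m$. For a coverage level $\kappa\ge1$, define

$$D(\varepsilon)=\min\left\{K,\ \kappa^{1/(m-1)}\varepsilon^{2-m},\ \varepsilon^{1-m}\right\}.$$

## 3 Learning Algorithm

The algorithm splits the log into two halves of size $n$. It takes as input $\kappa$ and a resolution $\eta=2^{-L}$, for an integer $L\ge1$. Let $\Gamma=\{\eta,2\eta,4\eta,\dots,1\}$.

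### 3.1 Reward Estimation in the Maximum Norm

For $f,g\in\mathcal F$ and sample $t$, let $i$ be the first coordinate maximizing $|f_i-g_i|$ at $(x_t,a_t)$. Set

$$Z_t(f,g)=(y_{t,i}-f_i(x_t,a_t))^2-(y_{t,i}-g_i(x_t,a_t))^2 .$$

The first half of the log defines the version space

$$\mathcal V=\Big\{f\in\mathcal F:\ \max_{g\in\mathcal F}\sum_{t=1}^nZ_t(f,g)\le8\log(N/\delta)\Big\}.$$

**Lemma 1.** *Let $\alpha=128\log(N/\delta)/n$. With probability at least $1-\delta$, we have $f^*\in\mathcal V$ and $\mathbb E_\mu\|f-g\|_\infty^2\le\alpha$ for all $f,g\in\mathcal V$.*

If $\mathcal V$ is empty, the output is arbitrary. Otherwise fix $\hat f\in\mathcal V$. For a distribution $q$ on $\mathcal V$, define

$$e_f(x,a)=\|f(x,a)-\hat f(x,a)\|_\infty,\qquad \sigma_q^2(x,a)=\mathbb E_{f\sim q}\,e_f(x,a)^2 .$$

### 3.2 Pessimistic Policy Construction with Multiscale Rounding

An unknown preference can steer the policy to any action that it is willing to play. An estimation error at that action matters only if it exceeds the action's lead over a covered alternative. We therefore need a selection rule with few small leads.

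Suppose each action $a$ has a *scale* $\gamma_a\in\Gamma$ and a vector $v(a)\in\gamma_a\mathbb Z^m\cap[0,2]^m$. Define $\mathrm{gap}(a,z)=\max_i(v_i(a)-z_i)$. Call $z\in\eta\mathbb Z^m\cap[0,4]^m$ *tight* if $\min_a\mathrm{gap}(a,z)=0$.

**Lemma 2 (Selection).** *There are weights $w_0(b),w_1(a,b)\ge0$ and, for each tight $z$, an action $b(z)$ with $v(b(z))\le z$, such that the following holds. For every action $a$ and tight $z$, with $b=b(z)$,*

$$\frac{\gamma_b}{\gamma_b+\mathrm{gap}(a,z)}\le w_0(b)+w_1(a,b).\tag{1}$$

*Moreover, for every action $a$ and a constant $C_m\ge1$,*

$$\sum_bw_0(b)+\kappa\sum_bw_1(a,b)\le C_mL^2D(\eta).\tag{2}$$

Set $W=(L+1)^mC_mL^2D(\eta)$ and $\beta=W/\eta$. Given $q$, the policy $\pi_q$ acts at $(x,\lambda)$ in four steps.

1. Let $\gamma_a$ be the smallest element of $\Gamma$ that is at least $\min\{1,\beta\sigma_q^2(x,a)\}$.
2. Write $\max\{\lambda_i,\eta\}=k_i\omega_i$ with $k_i\in\Gamma$ and $\omega_i\in(1/2,1]$. Form the pessimistic costs
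$$v_i(a)=\gamma_a\big\lceil k_i\hat f_i(x,a)/\gamma_a\big\rceil+\gamma_a .$$
3. Let $\tau=\min_a\max_i\omega_iv_i(a)$ and $p_i=\tau/\omega_i$. Round $p$ down to $z\in\eta\mathbb Z^m$.
4. Play the action $b(z)$ given by Lemma 2.

The point $z$ is tight. Indeed, the minimizer in step 3 has $v(a)\le p$, hence $v(a)\le z$, while every action has a coordinate with $v_i(a)\ge p_i\ge z_i$.

The vectors $v(a)$ depend on $\lambda$ only through $k\in\Gamma^m$. We apply Lemma 2 once for each $(q,x,k)$ and call its weights $w_0^k,w_1^k$.

### 3.3 Serving All Preferences with One Policy

It remains to choose $q$. Put $\xi_f(b)=\mathbb 1\{\gamma_b<1\}\,e_f(x,b)^2/\gamma_b$ and

$$A_f^q(x)=\min\Big\{1,\sum_{k,b}w_0^k(b)\xi_f(b)\Big\},\qquad B_f^q(x,a)=\min\Big\{1,\sum_{k,b}w_1^k(a,b)\xi_f(b)\Big\}.$$

The score $R_f^q=(A_f^q+\kappa B_f^q)/(2\kappa)$ lies in $[0,1]$. It measures how much the worst preference could harm $\pi_q$ if $f$ were the truth, and it can be evaluated without observing a preference. The algorithm moves weight toward models with high scores.

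> **Algorithm 1: Multiscale Pessimism**
>
> **Require:** $2n$ logged samples, $\mathcal F$, $\kappa$, $\eta$.
> 1. Compute $\mathcal V$ and $\hat f$ from the first half, with $\delta=\eta$. Let $q_1$ be uniform on $\mathcal V$.
> 2. For each pair $(x_t,a_t)$ of the second half, $t=1,\dots,n$, set
> $q_{t+1}(f)\propto q_t(f)\big(1+R_f^{q_t}(x_t,a_t)\big)$.
>
> **Output:** the uniform mixture $\hat\pi$ of $\pi_{q_1},\dots,\pi_{q_n}$.

## 4 Generalization Analysis

We use the standard coverage condition of scalar offline learning.

**Assumption 1 (Single-policy concentrability).** *Some optimal deterministic policy $\pi^*$ satisfies $\Pr_\nu(\pi^*(x,\lambda)=a\mid x)\le\kappa\,\mu(a|x)$ for all $x$ and $a$.*

This follows if $\mu(\pi^*(x,\lambda)|x)\ge1/\kappa$ for $\nu$-almost every user. All our lower bounds satisfy this stronger condition.

**Definition 2 (Minimax sample complexity).** Let $n^*$ be the smallest log size with the following property. For every finite $\mathcal X$ and every class with $|\mathcal F|\le N$, some learner achieves $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\varepsilon$ on all realizable instances that satisfy Assumption 1.

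**Theorem 1 (Price of personalization).** *Let $m,K,\kappa\ge2$, $0<\varepsilon\le c_m$, $D=D(\varepsilon)$ and $N\ge2D$. Then*

$$c_m\frac{\kappa D\log N}{\varepsilon^2\log(2D)}\ \le\ n^*\ \le\ C_m\frac{\kappa D\log(N/\varepsilon)}{\varepsilon^2}\log^{m+2}\frac1\varepsilon .$$

*Algorithm 1 attains the upper bound, which does not need $N\ge2D$. The lower bound holds even if $\rho$ is known and the propensities $\mu(a_t|x_t)$ are logged.*

For large $K$ and $N$, the rates are as follows, omitting $\log N$ and other logarithms.

| Setting | Logged samples |
|---|---|
| One objective (known) | $\kappa/\varepsilon^2$ |
| Two objectives, $\kappa\le1/\varepsilon$ | $\kappa^2/\varepsilon^2$ |
| Three objectives, $\kappa\le\varepsilon^{-2}$ | $\kappa^{3/2}/\varepsilon^3$ |
| $m$ objectives, $\kappa\le\varepsilon^{1-m}$ | $\kappa^{m/(m-1)}/\varepsilon^m$ |
| $m$ objectives, $\kappa\ge\varepsilon^{1-m}$ | $\kappa/\varepsilon^{m+1}$ |

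Algorithm 1 in fact matches the covered part of the Pareto front for all preferences at once. With the same sample size and without Assumption 1,

$$\mathbb E\,\mathbb E_{x\sim\rho}\ \sup_\lambda\ \max_{a:\,\mu(a|x)\ge1/\kappa}\Big(\mathbb E_{b\sim\hat\pi(\cdot|x,\lambda)}l_\lambda(f^*(x,b))-l_\lambda(f^*(x,a))\Big)_+\le\varepsilon.\tag{3}$$

Here and below, an empty maximum is zero.

The next theorem shows that the hardness also occurs for small neural networks and for the linear loss $\langle\lambda,y\rangle$.

**Theorem 2 (ReLU networks).** *Let $m\ge4$ be even. There is a problem with $e^{\Theta(m)}$ actions, whose reward class consists of at most $2^m$ one-hidden-layer ReLU networks with $m+1$ hidden units, with the following property. For every learner using $n\le(e^{m/16}-1)/2$ samples, some instance has noiseless rewards, an optimal logging policy ($\kappa=1$), and expected sub-optimality at least $1/64$ for the linear loss.*

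*For the Tchebycheff loss the same holds with $1/(32m)$ in place of $1/64$, whether scalarization precedes or follows averaging over the policy's randomization. The ideal point of every instance is $\mathbf 1$.*

Both lower bounds need unknown preferences and partial coverage together.

**Theorem 3 (Two ways to remove the price).** *For the Tchebycheff or the linear loss and $\varepsilon\le1/2$, a log of size $O(\kappa\varepsilon^{-2}\log(N/\varepsilon))$ suffices for expected sub-optimality $\varepsilon$ in each of the following cases. The hidden constants are absolute.*

*(a) Assumption 1 holds, and the learner also sees $T=\Theta(\varepsilon^{-2}\log N)$ independent pairs $(x,\lambda)\sim\nu$, with no actions or rewards.*

*(b) In every context, every Pareto-optimal action has $\mu(a|x)\ge1/\kappa$.*

On the instances of Theorem 2 with the linear loss, $O(m)$ unlabeled preferences thus reduce the log size needed for constant accuracy from $e^{\Omega(m)}$ to $O(m)$. Case (a) also applies when the law of $\lambda$ given $x$ is known, because the pairs can then be generated from held-out logged contexts. An evaluation with uniform preferences therefore cannot reveal the price. Case (b) is the deterministic-policy form of the MO-eSPC assumption of Cheng et al. (2026), with all tied actions covered.

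## 5 Proofs

### 5.1 Estimation and Multiplicative Weights

**Proof of Lemma 1.** Let $d_f=\mathbb E_\mu\|f-f^*\|_\infty^2$ and $\iota=\log(N/\delta)$. The variable $Z=Z_t(f,f^*)$ satisfies $|Z|\le1$, $\mathbb EZ=d_f$ and $\mathbb EZ^2\le4d_f$. Since $e^u\le1+u+u^2$ for $u\le1$, we get $\mathbb Ee^{-Z/8}\le e^{-d_f/16}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_tZ_t(f,f^*)\ge nd_f/2-8\iota\qquad\text{for all }f\in\mathcal F.$$

As $Z_t$ is antisymmetric, this gives $f^*\in\mathcal V$. It also gives $d_f\le32\iota/n$ for every $f\in\mathcal V$. The triangle inequality finishes the proof. ∎

We also use a standard bound for the Prod update (Cesa-Bianchi, Mansour, and Stoltz 2007). Suppose $q_1$ is uniform on $\mathcal V$ and $q_{t+1}(f)\propto q_t(f)(1+R_t(f))$, with $R_t(f)\in[0,1]$. Then every $f\in\mathcal V$ satisfies

$$\sum_tR_t(f)\le2\log N+2\sum_t\mathbb E_{g\sim q_t}R_t(g).\tag{4}$$

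To see this, take logarithms in $1\ge|\mathcal V|^{-1}\prod_t\frac{1+R_t(f)}{1+\mathbb E_{q_t}R_t}$ and use $u/2\le\log(1+u)\le u$ on $[0,1]$.

### 5.2 Proof of Lemma 2

In this subsection, $O(\cdot)$ hides constants depending on $m$. If $D(\eta)=K$, take any valid selection, $w_0=1$ and $w_1=0$. Otherwise set $r=\max\{\eta,\kappa^{-1/(m-1)}\}$.

**Step 1: two-objective slices.** Given a tight point $z$ and a direction $j\in[m]$, put

$$s=\min_{i\ne j}z_i,\qquad o_i=z_i-s\quad(i\ne j),\qquad t=z_j .$$

We call $(j,o)$ a *plane* and $(s,t)$ the coordinates of $z$ in it. A plane is determined by $j$ and $m-2$ coordinate differences, so there are $O(\eta^{2-m})$ planes. In a given plane, action $a$ has the *image*

$$c(a)=\max_{i\ne j}(v_i(a)-o_i),\qquad d(a)=v_j(a),$$

and $\mathrm{gap}(a,z)=\max\{c(a)-s,\ d(a)-t\}$.

For each Pareto-minimal image, fix one action with that image. These actions form the plane's *staircase*. Distinct staircase actions differ in both $c$ and $d$.

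**Step 2: the selection.** Define

$$\phi_j(z)=\min\big(\{r\}\cup\{\mathrm{gap}(a,z):v_j(a)\le z_j-r\}\big),\qquad\phi(z)=\min_j\phi_j(z).$$

Assign $z$ to its plane in a direction $j$ that attains $\phi(z)$. Let $b(z)$ be a staircase action of that plane whose image is at most $(s,t)$. One exists because $z$ is tight, and it satisfies $v(b(z))\le z$.

*Claim. Fix a plane, a scale $\gamma$, and a closed interval $I$ of length $u\ge\gamma$. The points assigned to this plane with $s\in I$ select $O(u/\gamma)$ distinct actions of scale $\gamma$. The same holds for the points with $t\in I$.*

An action $b$ selected by a point with $s\in I$ has $c(b)\le\max I$. If $b$ has scale $\gamma$, then $c(b)\in\bigcup_{i\ne j}(\gamma\mathbb Z-o_i)$. So at most $(m-1)(u/\gamma+1)$ such actions have $c(b)\in I$.

Now suppose $c(b)<\min I$, and let $(s,t)$ be the selecting point. By tightness, every action with $c(a)<\min I$ has $d(a)\ge t\ge d(b)$. Hence $b$ is the unique staircase action minimizing $d$ subject to $c<\min I$. This adds at most one action. The argument for $t\in I$ is symmetric, which proves the claim.

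**Step 3: the weights $w_0$.** Define

$$w_0(b)=\max_{z:\,b(z)=b}\frac{\gamma_b}{\gamma_b+\phi(z)}.$$

Fix $\gamma\le u$ in $\Gamma$. We show that, in each plane, the assigned points with $\phi(z)\le u$ select $O(u/(\gamma r))$ actions of scale $\gamma$. If $u\ge r$, this follows from the claim with $I=[0,4]$.

If $u<r$, cut the range of $t$ into $O(1/r)$ half-open blocks of length $r$. Take two such points $(s,t)$ and $(s',t')$ in one block. The first has $\phi_j\le u<r$, so some action satisfies

$$c(a)\le s+u,\qquad d(a)\le t-r<t'.$$

Tightness of the second point forces $c(a)\ge s'$. Thus $s'\le s+u$, and by symmetry $|s-s'|\le u$. The claim now gives $O(u/\gamma)$ actions per block, as required.

For a selected action $b$, let $u$ be the smallest element of $\Gamma$ that is at least both $\gamma_b$ and $\min_{z:b(z)=b}\phi(z)$. Then $w_0(b)\le2\gamma_b/u$. Summing over the planes and the $O(L^2)$ pairs $(\gamma,u)$ gives

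$$\sum_bw_0(b)=O(L^2\eta^{2-m}/r).\tag{5}$$

**Step 4: the weights $w_1$.** Define

$$w_1(a,b)=\max\Big\{\frac{\gamma_b}{\gamma_b+\mathrm{gap}(a,z)}:\ b(z)=b,\ \mathrm{gap}(a,z)<\phi(z)\Big\}.$$

Then (1) holds by construction.

Fix $a$, and suppose $\mathrm{gap}(a,z)<\phi(z)$. For every $j$ we have $v_j(a)<z_j+r$, since $\phi(z)\le r$. We also have $v_j(a)>z_j-r$, since otherwise $\phi_j(z)\le\mathrm{gap}(a,z)$. So $\|z-v(a)\|_\infty<r$, and these points lie in $O((r/\eta)^{m-2})$ planes.

In each plane, $0\le\mathrm{gap}(a,z)\le u$ implies that $s\in[c(a)-u,c(a)]$ or $t\in[d(a)-u,d(a)]$. For $\gamma\le u$, the claim shows that such points select $O(u/\gamma)$ actions of scale $\gamma$. The summation of Step 3, with the gap in place of $\phi$, gives

$$\sum_bw_1(a,b)=O\big(L^2(r/\eta)^{m-2}\big).\tag{6}$$

**Step 5: balancing.** If $\kappa\le\eta^{1-m}$, then $r=\kappa^{-1/(m-1)}$. Both $\eta^{2-m}/r$ and $\kappa(r/\eta)^{m-2}$ equal $\kappa^{1/(m-1)}\eta^{2-m}=D(\eta)$, so (5) and (6) give (2).

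Otherwise $r=\eta$, and $w_0(b)\ge1/2$ for every selected action. Replace $(w_0,w_1)$ by $(2w_0,0)$. Then (1) still holds, and (5) gives (2) with $D(\eta)=\eta^{1-m}$. ∎

### 5.3 The Upper Bound in Theorem 1

**A pointwise comparison.** Fix $q$, $x$, $\lambda$, a model $f\in\mathcal V$ and an action $a$. Let $b=\pi_q(x,\lambda)$, and suppress $x$ from the notation. The rounding ensures, for every action $a'$,

$$k_i\hat f_i(a')+\gamma_{a'}\le v_i(a')\le k_i\hat f_i(a')+2\gamma_{a'}.$$

Since $\lambda_i\le k_i\omega_i$ and $v(b)\le p$,

$$l_\lambda(f(b))\le\max_i\omega_i\big(v_i(b)-\gamma_b+e_f(b)\big)\le\tau+(e_f(b)-\gamma_b)_+ .$$

For the comparator, $\max_i(v_i(a)-p_i)$ is nonnegative and at least $\mathrm{gap}(a,z)-\eta$. As $\omega_i>1/2$, it follows that $\max_i\omega_iv_i(a)\ge\tau+(\mathrm{gap}(a,z)-\eta)/2$. Using $\lambda_i\ge k_i\omega_i-\eta$ and $\eta\le\gamma_a$, we obtain

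$$l_\lambda(f(a))\ge\tau+\tfrac12\mathrm{gap}(a,z)-e_f(a)-4\gamma_a .$$

Subtracting the two bounds gives

$$l_\lambda(f(b))-l_\lambda(f(a))\le e_f(a)+4\gamma_a+\big(e_f(b)-\gamma_b-\tfrac12\mathrm{gap}(a,z)\big)_+ .$$

The last term is at most $1$, and it vanishes if $\gamma_b=1$. Since $(e-\theta)_+\le e^2/(4\theta)$ for $\theta>0$, it is at most $\xi_f(b)\gamma_b/(\gamma_b+\mathrm{gap}(a,z))$. Now apply (1) and $\gamma_a\le\eta+2\beta\sigma_q^2(x,a)$:

$$l_\lambda(f(b))-l_\lambda(f(a))\le4\eta+e_f(x,a)+8\beta\sigma_q^2(x,a)+A_f^q(x)+B_f^q(x,a).\tag{7}$$

The right side does not depend on $\lambda$.

**Averaging.** Condition on a first half for which the event of Lemma 1 holds. Apply (7) with $f=f^*$ and $a=\pi^*(x,\lambda)$. Assumption 1 and the Cauchy–Schwarz inequality give

$$\mathrm{SubOpt}(\pi_q)\le4\eta+\sqrt{\kappa\alpha}+8\beta\kappa\alpha+2\kappa\,\mathbb E_\mu R_{f^*}^q .\tag{8}$$

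If $\gamma_b<1$, then $\gamma_b\ge\beta\sigma_q^2(x,b)$. Hence $\mathbb E_{f\sim q}\xi_f(b)\le1/\beta$ for every $b$. Summing (2) over the $(L+1)^m$ values of $k$, we get, for every $(x,a)$,

$$2\kappa\,\mathbb E_{f\sim q}R_f^q(x,a)\le W/\beta=\eta .$$

The pair $(x_t,a_t)$ is independent of $q_t$. Taking expectations in (4) therefore gives

$$\frac{2\kappa}n\sum_{t=1}^n\mathbb E\,\mathbb E_\mu R_{f^*}^{q_t}\le\frac{4\kappa\log N}n+2\eta .$$

Take $n=\lceil128\kappa W\eta^{-2}\log(N/\eta)\rceil$, so that $\kappa\alpha\le\eta^2/W$. The average of (8) over $q_1,\dots,q_n$ then has expectation at most $16\eta$. The failure event of Lemma 1 adds at most $\eta$. Choosing $\eta\in(\varepsilon/34,\varepsilon/17]$ proves the upper bound, because $D(\eta)\le34^{m-1}D(\varepsilon)$.

For (3), maximize (7) over $\lambda$ and over the actions with $\mu(a|x)\ge1/\kappa$. For any $g\ge0$, the maximum of $g(a)$ over these actions is at most $\kappa\sum_a\mu(a|x)g(a)$. This yields the right side of (8) again, and the rest of the proof is unchanged. ∎

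### 5.4 The Lower Bound in Theorem 1

We build many *risky* actions. Each is slightly better, for one preference, than a well-covered *safe* action. One risky action may be defective, and in that case the users hold exactly the preference that it appears to suit.

**Geometry.** Let $\gamma=8m\varepsilon$ and $Q=\lfloor1/(24m^2\gamma)\rfloor$. We have $Q\ge1$ for $\varepsilon\le c_m$. Put

$$M_1=\min\{\lfloor(\kappa-1)^{1/(m-1)}\rfloor,\ Q\},\qquad M_2=\lfloor Q/M_1\rfloor .$$

For $u\in\{0,\dots,M_1-1\}^{m-1}$ and $w\in\{0,\dots,M_2-1\}^{m-2}$, define safe and risky cost vectors

$$s_u=\tfrac12\mathbf 1+4mM_2\gamma\Big(u_1,\dots,u_{m-1},-\sum_iu_i\Big),$$

$$p_{u,w}=s_u+\gamma\Big(2w_1,\dots,2w_{m-2},\ 2(m-2)M_2-2\sum_iw_i,\ -1\Big).$$

They all lie in $[1/3,2/3]^m$, because $4m^2M_1M_2\gamma\le1/6$. Each risky vector $p=p_{u,w}$ has two properties.

1. Its own safe vector $s_u$ exceeds it by $\gamma$ in coordinate $m$, and does not exceed it in any other coordinate.
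2. Every vector other than $p$ and $s_u$ exceeds it by at least $2\gamma$ in some coordinate.

The first property is immediate. For the second, consider another risky vector with the same $u$. Its first $m-1$ offsets from $s_u$ are multiples of $2\gamma$ with the same sum as those of $p$, so one of them is larger by at least $2\gamma$. For $u'\ne u$, some coordinate of $s_{u'}-s_u$ is at least $4mM_2\gamma$, while offsets differ by at most $2mM_2\gamma$.

There are $M_1^{m-1}M_2^{m-2}\ge M_1(Q/2)^{m-2}$ risky vectors. We can therefore keep $J\ge1$ of them, $p_1,\dots,p_J$, with $c_mD\le J\le\min\{D,K/2\}$. We also keep their safe vectors, of which there are at most $\min\{J,\kappa-1\}$. Any remaining actions have cost $\mathbf 1$, which also satisfies property 2.

Let $\lambda^j_i\propto1/p_{j,i}$. These weights are at least $1/(2m)$ and within a factor of two of each other. Moreover,

$$l_{\lambda^j}(y)=l_{\lambda^j}(p_j)+\max_i\lambda_i^j(y_i-p_{j,i}).$$

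So action $j$ is optimal for $\lambda^j$, and every other action loses at least $\gamma/(2m)$. Call action $j$ *defective* if its last cost is raised by $2\gamma$. In that case its safe action is optimal for $\lambda^j$, and action $j$ loses at least $\gamma/(2m)$.

**Instances.** Let $G=\lfloor\log N/\log(J+1)\rfloor\ge1$, and suppose that the log size satisfies

$$n\le\frac{G\kappa J}{400\gamma^2}.\tag{9}$$

Contexts are uniform on $G$ groups, each of size $U\ge\max\{4n,J\}$. For $\theta\in\{0,\dots,J\}^G$, the model $f_\theta$ makes action $\theta_g$ defective in group $g$, and no action if $\theta_g=0$. This class has at most $N$ members. Observed costs have independent Bernoulli coordinates.

Each context has a hidden label $\chi(x)\in[J]$. The logger plays $\chi(x)$ with probability $1/\kappa$, and otherwise plays a uniform safe action. Each safe action thus has probability at least $1/\kappa$. A logged propensity is a known function of the logged action, so it adds no information.

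The user at a context $x$ in group $g$ has preference $\lambda^{\chi(x)}$ if $\theta_g=0$, and $\lambda^{\theta_g}$ otherwise. Either $\chi(x)$ or a safe action is optimal, so Assumption 1 holds.

**Testing.** Draw all labels independently and uniformly. Independently, let each $\theta_g$ be $0$ with probability $1/2$, and uniform on $[J]$ otherwise.

Fix $x$ in group $g$, and condition on all parameters except $\theta_g$ and $\chi(x)$. Let $P_{j,a}$ be the law of the log when $\theta_g=j$ and $\chi(x)=a$. Let $\psi_j$ be the probability, given the log, that the learner plays $j$ at $(x,\lambda^j)$. The Bayes sub-optimality at $x$ is at least

$$\frac{\gamma}{4mJ}\sum_{j=1}^J\Big[\mathbb E_{P_{0,j}}(1-\psi_j)+\frac1J\sum_{a=1}^J\mathbb E_{P_{j,a}}\psi_j\Big].\tag{10}$$

Changing $\chi(x)$ matters only if $x$ is logged, so $\mathrm{TV}(P_{j,a},P_{j,j})\le n/U\le1/4$.

Let $U_j$ count the other contexts in group $g$ that have label $j$. The Bernoulli laws of an intact and a defective action have KL divergence at most $4\gamma^2/(3/16)\le22\gamma^2$. Hence

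$$\frac1J\sum_j\mathrm{KL}(P_{0,j}\|P_{j,j})\le\frac1J\sum_j\frac{22n\gamma^2(U_j+1)}{GU\kappa}\le\frac{44n\gamma^2}{G\kappa J}<\frac18 .$$

By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_{0,j},P_{j,j})$ is less than $1/4$. So (10) exceeds $\gamma/(8m)=\varepsilon$.

Averaging over $x$ and the other parameters shows that no learner succeeds under (9). Since $G\ge\log N/(2\log(2D))$ and $J\ge c_mD$, the lower bound follows. ∎

### 5.5 Proof of Theorem 2

**Networks.** Take a maximal family $S_1,\dots,S_J$ of subsets of $[m]$ of size $m/2$, with pairwise intersections at most $3m/8$. By Hoeffding's (1963) inequality for sampling without replacement, a random set of size $m/2$ meets a fixed one in more than $3m/8$ elements with probability at most $e^{-m/16}$. Maximality therefore gives $J\ge e^{m/16}$.

Actions are feature vectors $\varphi\in[0,1]^m$. They are the risky actions $\mathbf 1_{S_j}$, the safe action $\frac78\mathbf 1$, and the $m$ unit vectors. Let $\lambda^j=\frac2m\mathbf 1_{S_j}$. For $\theta\in[J]$, define the reward

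$$h_\theta(\varphi)=\mathrm{ReLU}(\varphi)-8\,\mathrm{ReLU}\big(\langle\lambda^\theta,\varphi\rangle-\tfrac78\big)\mathbf 1_{S_\theta}.$$

This network has $m+1$ hidden units. It returns $0$ on risky action $\theta$ and returns $\varphi$ on every other action. The unit vectors make the ideal point $\mathbf 1$.

Consider the linear loss with preference $\lambda^j$. If $j\ne\theta$, action $j$ has loss $0$ and every other action has loss at least $1/8$. If $j=\theta$, the safe action is optimal with loss $1/8$, and action $j$ has loss $1$.

**Instances.** There are $J$ equally likely contexts. Draw $\theta$ uniformly. Given $\theta$, each context independently receives type $\theta$ with probability $1/2$, and otherwise a uniform type in $[J]\setminus\{\theta\}$. A context of type $j$ has preference $\lambda^j$. The logger always plays the optimal action, and rewards are noiseless.

**Posterior.** Let $C$ be the set of risky actions absent from the log, so that $|C|\ge J-n$. The likelihood of the log is the same for all $\theta\in C$ and is zero otherwise. The posterior is therefore uniform on $C$.

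Take an unlogged context and $j\in C$. The posterior probability that the context has type $j$ and $\theta=j$ is $1/(2|C|)$. The probability that it has type $j$ and $\theta\ne j$ is

$$\frac{|C|-1}{2|C|(J-1)}\le\frac1{2|C|}.$$

Every action loses at least $1/8$ in one of these two cases. Summing over $j\in C$, the sub-optimality at this context is at least

$$\frac{|C|-1}{16(J-1)}\ge\frac1{32},$$

since $n\le(J-1)/2$. At least half of the contexts are unlogged, which gives $1/64$.

**Tchebycheff loss.** Every cost vector satisfies $l_{\lambda^j}(y)\ge\frac2m\langle\lambda^j,y\rangle$, with equality at the optimal actions identified above. These actions therefore remain optimal, even among lotteries. Under either convention, the Tchebycheff sub-optimality is at least $2/m$ times the linear one. ∎

### 5.6 Proof of Theorem 3

Both losses are monotone, take values in $[0,1]$, and are $1$-Lipschitz in the maximum norm. We work on the event of Lemma 1 with $\delta=\varepsilon/4$.

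**(a)** Let $\zeta=\kappa\alpha+(\log N)/T$, and now take $\beta=\zeta^{-1/2}$. Start from the uniform $q_1$. For the $t$-th unlabeled pair $(x_t,\lambda_t)$, choose

$$b_t\in\arg\min_a\big\{l_{\lambda_t}(\hat f(x_t,a))+\beta\sigma_{q_t}^2(x_t,a)\big\},$$

and update $q_{t+1}(f)\propto q_t(f)(1+e_f(x_t,b_t)^2)$. With $a_t^*=\pi^*(x_t,\lambda_t)$, the excess loss of $b_t$ is at most

$$\big[e_{f^*}(x_t,a_t^*)+\beta\sigma_{q_t}^2(x_t,a_t^*)\big]+\big[e_{f^*}(x_t,b_t)-\beta\sigma_{q_t}^2(x_t,b_t)\big].$$

By Assumption 1, the first bracket has expectation at most $\sqrt{\kappa\alpha}+\beta\kappa\alpha$. By (4) and $e\le\beta e^2/2+1/(2\beta)$, the second brackets sum to at most $\beta\log N+T/(2\beta)$. The uniform mixture of the $T$ decision rules thus has expected sub-optimality at most $\frac52\sqrt\zeta+\delta$.

**(b)** Let $\mathcal P_f(x)$ be the set of Pareto-optimal actions under $f$, and define

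$$d(f,g)=\mathbb E_{x\sim\rho}\max_{a\in\mathcal P_f(x)}\|f(x,a)-g(x,a)\|_\infty .$$

Coverage and the Cauchy–Schwarz inequality give $d(f^*,g)\le\sqrt{\kappa\alpha}$ for all $g\in\mathcal V$.

Let $\hat d$ be the empirical version of $d$ on the second half of the log. By Hoeffding's inequality, with probability at least $1-\delta$, all pairs satisfy $|\hat d-d|\le\zeta'$, where $\zeta'=\sqrt{\log(2N^2/\delta)/(2n)}$. Choose $\tilde f\in\mathcal V$ to minimize $\max_{g\in\mathcal V}\hat d(\tilde f,g)$. Then $d(\tilde f,f^*)\le\sqrt{\kappa\alpha}+2\zeta'$.

Play an action in $\mathcal P_{\tilde f}(x)$ that is optimal under $\tilde f$, and compare it with a truly optimal action in $\mathcal P_{f^*}(x)$. The sub-optimality is at most

$$d(f^*,\tilde f)+d(\tilde f,f^*)\le2\sqrt{\kappa\alpha}+2\zeta'.$$

The two failure events add at most $2\delta$. In both parts, the stated sample sizes make the total at most $\varepsilon$. ∎

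## 6 Related Work

**Pessimism with Function Approximation.** Linear and kernel methods subtract a confidence width from each action's estimated reward (Jin, Yang, and Wang 2021; Nguyen-Tang et al. 2022). Such widths are valid for every preference at once, and OffMOB builds on this property (Cheng et al. 2026). For general classes, pessimism is instead applied to the average value of a policy (Xie et al. 2021; Nguyen-Tang and Arora 2025). That average cannot be formed without the distribution of users. Theorem 1 gives the cost of not knowing it, for any algorithm.

**Learning for Many Preferences.** In tabular MDPs, the overhead of serving all linear preferences is at most linear in $m$ (Wu, Braverman, and Yang 2021), and logarithmic given a generative model (Wang 2026). Qiu et al. (2024) obtain $\tilde O(\varepsilon^{-2})$ exploration bounds for Tchebycheff preferences. Alizadeh et al. (2023) apply pessimistic off-policy estimates to multi-objective policy optimization. To our knowledge, no earlier work shows that unlogged preferences change the accuracy exponent under single-policy coverage. Rounding a Pareto front to a grid is due to Papadimitriou and Yannakakis (2000), and accounts for the term $\varepsilon^{1-m}$ in $D$. Lemma 2 supplies the smaller term $\kappa^{1/(m-1)}\varepsilon^{2-m}$.

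**Learning with Unlabeled Test Data.** Goldwasser et al. (2020) showed that unlabeled test examples are necessary and sufficient for selective classification under arbitrary covariate shift. Kalai and Kanade (2021) developed a min–max method over the version space. Theorem 3(a) adapts their idea, and Theorem 3(b) uses a minimum-distance estimator in the style of Yatracos (1985). Classes that hide one exceptional point are a standard obstruction (Hanneke and Yang 2015), and hiding such a point with one ReLU is known from nonlinear bandits (Dong, Yang, and Ma 2021). In scalar offline bandits, single-policy coverage makes these classes harmless. Our lower bounds show that it no longer does so when preferences are unlogged.

## 7 Conclusion and Discussion

Single-policy coverage does not give the scalar rate when preferences are context-dependent and unlogged. For the Tchebycheff loss, the minimax overhead is $\min\{K,\kappa^{1/(m-1)}\varepsilon^{2-m},\varepsilon^{1-m}\}$, up to logarithms. Recording a modest number of preferences removes this overhead. The procedure of Theorem 3(a) can even run during deployment, with no reward feedback.

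Our results are statistical: the algorithms enumerate the class and take $\kappa$ as input. Theorem 1 is sharp for fixed $m$, and its constants and logarithmic exponent depend on $m$. For linear scalarization, and for Tchebycheff scalarization of lotteries, we prove exponential hardness but do not determine the exact accuracy exponent.
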